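# A Packing Auction with an Approximation Scheme but No Good Truthful Mechanism, Assuming Injective One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource auction should be truthful, fast and nearly optimal in social welfare. Every packing problem with a fully polynomial-time approximation scheme has such an auction, with the guarantees holding in expectation. We show that a polynomial-time approximation scheme is not enough, assuming an injective one-way function secure against polynomial-size circuits. For every $\delta>0$ we construct a packing problem with $W$ users and additive, explicitly listed bids. It has an efficient polynomial-time approximation scheme. Yet no truthful-in-expectation mechanism running in expected polynomial time guarantees a $W^{-1+\delta}$ fraction of the optimal welfare, although serving a single user guarantees $1/W$. The result uses no oracles: the mechanism knows the whole instance and the code of the approximation scheme. It also holds for Bayesian incentive compatible mechanisms under an independent, efficiently samplable prior. The feasibility constraint is designed for the purpose and is verifiable in NP.

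## I. Introduction

A cloud provider that assembles virtual machines (VMs) on demand must decide which requests to serve and what to charge. The VCG mechanism is truthful and maximizes social welfare, but it needs an exact solution to an NP-hard allocation problem. Substituting an approximate solution generally destroys truthfulness, however small the error.

Randomization can often repair this. Dughmi and Roughgarden [1] proved that every packing problem with a fully polynomial-time approximation scheme (FPTAS) has a truthful-in-expectation FPTAS. Zhang, Wu, Li and Lau [2] carried the perturbation method to a multi-resource cloud auction that has no FPTAS in general. They obtain $(1-\epsilon)$-optimal welfare when bids are small and the numbers of resources and data centers are fixed. They expect the approach to reach many integer programs that are NP-hard but "not too hard," by which they mean solvable in smoothed polynomial time.

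Their work raises the question of how far beyond the FPTAS such guarantees can go. The largest class one could hope for is the class of packing problems with a polynomial-time approximation scheme (PTAS). If $(1-\epsilon)$-optimal allocations can be computed for every fixed $\epsilon$, can they be computed truthfully?

This work shows that they cannot, if injective one-way functions exist. Our packing problem has $W$ users with additive bids. A deterministic polynomial-time algorithm attains a $1-W^{-\Omega(1)}$ fraction of the optimum on every input. No efficient truthful-in-expectation mechanism guarantees a $W^{-1+\delta}$ fraction, where $\delta>0$ is any constant fixed in advance. The bound applies to all mechanisms, whether or not they call the approximation algorithm. The construction has three modules.

*First*, we give each user a catalogue of deployment plans, built from a graph and a pseudorandom generator. The VMs placed at two adjacent vertices reveal the remainder of the plan. The VMs placed on an independent set look random.

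*Next*, we decode valuable plans from the bids. Decoding succeeds for a user whose graph has only small independent sets. Our instances guarantee that at most one user violates this condition. An approximation algorithm can afford one such user.

*Finally*, we show that a truthful mechanism cannot ignore that user. If it awards the user a plan, the same user would want that plan under other valuations that look random, and the mechanism cannot serve random valuations well. So a mechanism with high welfare reveals a user who is not the exception. Repeating this test inverts the one-way function.

As a consequence, every efficiently solvable, value-independent relaxation of our problem has a polynomial integrality gap, under the same assumption.

The result has two limits. The constraint is artificial, and a user may win many of its bids. We therefore prove nothing about the particular auction of [2], in which each user wins at most one bid, or about problems with smoothed polynomial-time exact algorithms.

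Sec. II reviews earlier work. Sec. III gives the model and the main theorem. Sec. IV constructs the auction and its approximation scheme, Sec. V bounds the performance of truthful mechanisms, and Sec. VI concludes.

## II. Related Work

Lavi and Swamy [3] obtain truthful-in-expectation mechanisms from algorithms that verify the integrality gap of a packing LP. Dobzinski and Dughmi [4] give a truthful-in-expectation FPTAS for multi-unit auctions, and [1] covers all packing problems with an FPTAS. Without an FPTAS, truthful schemes are known for specific problems, such as auctions with a fixed number of distinct goods [2], [5]. In the Bayesian setting, any algorithm can be made incentive compatible with little loss when users have one parameter or few possible types [6], [7].

Chawla, Immorlica and Lucier [8] rule out general black-box conversions of algorithms into truthful mechanisms. Pass and Seth [9] use cryptography to extend this to conversions that know the feasibility constraint. Neither constraint is of packing type. Suksompong [10] studies black-box conversions under packing constraints.

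The closest earlier work is that of Gergatsouli, Lucier and Tzamos [11]. They prove a polynomial loss for black-box Bayesian conversions with an additive buyer and a packing constraint. We borrow their idea of a hidden valuation that cannot be served and therefore limits the service given to typical valuations. Their algorithm is an oracle that performs well on average and returns nothing on some inputs. Ours is public and nearly optimal on every input.

Lower bounds without oracles were proved by Papadimitriou, Schapira and Singer [12] for deterministic mechanisms and by Dobzinski and Vondrák [13] for randomized ones. They concern submodular welfare problems that have no PTAS. We know of no published bound of this kind against truthful-in-expectation mechanisms for a packing problem with a PTAS.

Several of our ingredients are known. List-decodable codes are embedded in valuations in [13]. Our chain of keys is the usual forward-secure generator [14], and sharing a key separately along each edge follows Ito, Saito and Nishizeki [15]. Pruning a list of witness prefixes is familiar from the study of membership-comparable sets [16].

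## III. System Model

### A. Cloud Resource Auction

Write $[X]=\{1,\dots,X\}$. Each user $w\in[W]$ has a public list $\mathcal B_w$ of bids and a private vector $b_w$ of nonnegative rational values, one per bid. Its value $b_w(S)$ for a set $S\subseteq\mathcal B_w$ is the sum of the values in $S$. Its utility is value minus payment. We write $x(S)$ for the corresponding sum of any vector $x$.

An instance is a public string specifying the lists and a family $\mathcal F$ of feasible allocations $(S_1,\dots,S_W)$. A *packing problem* is a set of instances in which $\mathcal F$ is closed under removing bids. The optimal social welfare is
$$OPT(b)=\max_{(S_1,\dots,S_W)\in\mathcal F}\ \sum_{w}b_w(S_w).$$

### B. Goals of Mechanism Design

A mechanism outputs a feasible allocation and payments. It is *truthful in expectation* if reporting true values maximizes each user's expected utility, whatever the others report. It is *Bayesian incentive compatible* (BIC) for a product prior if this holds for all valuations in the support, in expectation over truthful reports of the other users.

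We identify allocations with 0/1 vectors. A *rule* is a randomized algorithm that maps an instance and values to a point of the convex hull of $\mathcal F$. It is *efficient* if its expected running time is polynomial on every input. The allocation algorithm of a mechanism is a rule, and we call the mechanism efficient if this rule is. We assume nothing about the cost of computing payments.

Fix a product prior. Let $\bar x_w(v)$ be the expected allocation vector of user $w$ when it reports $v$ and the others are drawn from the prior. A rule is *monotone* for the prior if
$$(v-v')\cdot\big(\bar x_w(v)-\bar x_w(v')\big)\ \ge\ 0\tag{1}$$
for every $w$ and all $v,v'$ in the support. Adding the incentive constraints of $v$ and $v'$ cancels the payments and gives (1). Hence BIC mechanisms, and in particular truthful-in-expectation mechanisms, have monotone rules.

**Assumption 1.** There is an injective, polynomial-time computable function $f$ such that every polynomial-size circuit family recovers a uniform $u\in\{0,1\}^\lambda$ from $f(u)$ with only negligible probability.

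**Theorem 1.** *Suppose Assumption 1 holds. Let $\theta,\eta>0$ be rationals with $\theta+\eta<1$. There is a packing problem $\Pi$ with $W$ additive users and $W^{41}$ bids in total, whose instances are recognizable in polynomial time and whose feasibility problem is in NP, such that:*

1. *A deterministic polynomial-time algorithm always attains $(1-7W^{-\theta})\,OPT$. For every $\epsilon>0$, a $(1-\epsilon)$-optimal allocation can be computed in time $2^{(7/\epsilon)^{1/\theta}}$ times a fixed polynomial.*
2. *Every instance has an efficiently samplable product prior, and every efficient BIC mechanism has expected welfare below $W^{\theta+\eta-1}\,E[OPT]$ on infinitely many instances. In particular, no efficient truthful-in-expectation mechanism guarantees the ratio $W^{\theta+\eta-1}$.*
3. *A deterministic polynomial-time truthful mechanism attains $W^{\theta-1}\,OPT$.*

Taking $\theta+\eta\le\delta$ gives the statement in the abstract. Part 3 shows that part 2 is tight up to the factor $W^\eta$.

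### C. Tools

We use three published results.

**Proposition 1** (Håstad et al. [17]). *Under Assumption 1, for every polynomial $m(n)>n$ there is a polynomial-time generator from $n$ bits to $m(n)$ bits whose output on a uniform seed no polynomial-size circuit family distinguishes from uniform with non-negligible advantage.*

**Proposition 2** (Guruswami and Sudan [18]). *Let $q$ be a power of two and $d\ge2$. Given at most $m$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree less than $d$ that pass through at least $\sqrt{dm}$ of them, in deterministic time polynomial in $q,d,m$.*

**Proposition 3** (Feige and Kilian [19], derandomized by Zuckerman [20]). *For every language in NP and every $\gamma>0$, there is a deterministic polynomial-time map from strings to graphs with the following property. If the graph has $n\ge2$ vertices, then its chromatic number is at most $n^\gamma$ when the string is in the language, and its independence number is at most $n^\gamma$ otherwise. The graph always has at least two vertices.*

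## IV. Auction Design

The number of users $W\ge4$ is a power of two. Table I lists the other parameters.

**Table I. Notation**

| Symbol | Value | Meaning |
|---|---|---|
| $L$ | $W^3$ | number of layers |
| $V$ | $W^5$ | blocks per layer, and vertices per graph |
| $d$ | $VW=W^6$ | bits in a block label |
| $q$ | $W^{16}$ | VM types, and data centers per block |
| $D$ | $LVq=W^{24}$ | number of data centers |
| $\omega$ | $\lceil W^\theta\rceil$ | number of premium users |
| $\kappa$ | $\lfloor W^{\eta/2}\rfloor$ | number of colors |
| $R$ | $2\kappa$ | the high bid value |
| $\rho$ | $W^{\theta+\eta-1}$ | the ratio to be ruled out |

### A. Instances and Deployment Plans

Below, $y$ ranges over strings no longer than a fixed polynomial bound on the output length of $f$ on $\lambda$-bit inputs. The string $z$ has length at most $\lambda$. Call $z$ *correct* for $y$ if it is a prefix of some $u\in\{0,1\}^\lambda$ with $f(u)=y$.

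**Lemma 1.** *There are a polynomially bounded, efficiently computable power of two $W=W(\lambda)\ge\max(4,\lambda)$ and a polynomial-time map from $(1^\lambda,y,z)$ to a graph $G(y,z)$ on $[V]$ such that:*

- *if $z$ is correct for $y$, then $G(y,z)$ is $\kappa$-colorable;*
- *otherwise, every independent set of $G(y,z)$ has at most $V/W^3$ vertices.*

The proof is in Appendix A.

An instance of $\Pi$ is a tuple $(1^\lambda,y,z_1,\dots,z_W)$ in which the $z_w$ are distinct and have a common length. User $w$ has the graph $G_w=G(y,z_w)$. We call the user *fragile* if $z_w$ is correct for $y$, and *sturdy* otherwise. Since $f$ is injective, **every instance has at most one fragile user**.

**Bids.** A *block* is a pair $(i,a)$ of a layer $i\in[L]$ and a vertex $a\in[V]$. It contains the data centers $(i,a,\xi)$ for $\xi\in\mathbb F_q$. VM types are elements of $\mathbb F_q$. Each user has one bid for each VM type in each data center, which makes $Dq=W^{40}$ bids per user.

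A *label* is a string $\sigma\in\{0,1\}^d$. Its bits are the coefficients of a polynomial $P_\sigma$ over $\mathbb F_q$ of degree less than $d$. In block $(i,a)$, the label *selects* the $q$ bids for type $P_\sigma(\xi)$ in data center $(i,a,\xi)$. Different labels select fewer than $d$ common bids. A *word* is the set of $D$ bids selected by one label in every block. We also view a label as $V$ strings of $W$ bits, indexed by the vertices.

**Plans.** Let $\mathrm{Gen}$ be a generator from $W$ bits to $W+V^2W$ bits, given by Proposition 1. Take a user $w$, a starting layer $\ell\in[L+1]$ and a key $K_\ell\in\{0,1\}^W$. For $i=\ell,\dots,L$, parse
$$\mathrm{Gen}(K_i)=\big(K_{i+1},\ (\pi^i_{a,a'})_{a,a'\in[V]}\big),$$
where each *pad* $\pi^i_{a,a'}$ has $W$ bits. Give block $(i,a)$ the label $\sigma^i_a=(\sigma^i_{a,a'})_{a'\in[V]}$, where
$$\sigma^i_{a,a'}=\begin{cases}\pi^i_{a',a}\oplus K_{i+1}&\text{if }a'<a\text{ and }\{a,a'\}\text{ is an edge of }G_w,\\ \pi^i_{a,a'}&\text{otherwise.}\end{cases}\tag{2}$$
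The *plan* $C_w(\ell,K_\ell)$ is the set of bids that these labels select. It is a word when $\ell=1$ and is empty when $\ell=L+1$.

For every edge $\{a,a'\}$ of $G_w$,
$$\sigma^i_{a,a'}\oplus\sigma^i_{a',a}=K_{i+1}.\tag{3}$$
Two adjacent labels in one layer therefore determine all later layers. The next lemma says that labels on an independent set look random.

**Lemma 2.** *For every polynomial $p$, the following holds for all sufficiently large $W$. Let $X$ be an independent set of any graph on $[V]$, and generate labels by (2) from a uniform key $K_1$. No randomized circuit of size $p(W)$ distinguishes $(\sigma^i_a)_{i\in[L],a\in X}$ from independent uniform labels with advantage greater than $W^{-3}$.*

The proof is in Appendix B.

**Feasibility.** A set of bids of user $w$ is *regular* if it is contained in $C\cup E$, where $C$ is a plan of $w$ and $|E|\le D/W$. Thus a regular user gets VMs from one plan and a few custom VMs. An allocation is feasible if all but at most $\omega$ users receive regular sets. The remaining *premium* users may receive any sets.

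This family is closed under removing bids. The premium users, starting layers and keys form a polynomial-size certificate of feasibility.

### B. The $(1-\epsilon)$-Approximate Allocation Algorithm

We first find a nearly optimal regular set for one user. Let $T_w=b_w(\mathcal B_w)$. If $T_w=0$ we return the empty set, so assume $T_w>0$. Call a bid *significant* if its value is at least $T_w/(WD)$. Call a block *crowded* if it has more than $qW^4$ significant bids.

**Algorithm 1: A regular set for user $w$**

1. For each block that is not crowded, list all labels that select at least $q/W^3$ significant bids. Crowded blocks get empty lists.
2. Make the empty plan a candidate.
3. For each layer $i$, each edge $\{a,a'\}$ of $G_w$, and each pair of labels $\sigma,\sigma'$ listed for $(i,a)$ and $(i,a')$ respectively, make $C_w(i+1,\sigma_{a'}\oplus\sigma'_a)$ a candidate.
4. Extend each candidate by the $D/W$ most valuable bids outside it. Return the most valuable resulting set $S_w$.

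Since $\sqrt{d\cdot qW^4}=W^{13}=q/W^3$, Proposition 2 performs step 1 in polynomial time. The lists thus have polynomial size, and so does the set of candidates.

**Lemma 3.** *The set $S_w$ is regular. If $w$ is sturdy, then $b_w(S_w)\ge b_w(S)-6T_w/W$ for every regular set $S$.*

The proof is in Appendix C.

**Algorithm 2: The allocation**

1. Compute $S_w$ for every user by Algorithm 1.
2. Accept all bids of the $\omega$ users with the largest $T_w-b_w(S_w)$.
3. Give $S_w$ to every other user $w$.

**Theorem 2.** *On every instance and for all values, Algorithm 2 returns a feasible allocation with welfare at least $(1-7/\omega)\,OPT$.*

*Proof.* Feasibility is immediate. Among sets $P$ of $\omega$ users, the algorithm maximizes
$$F(P)=\sum_{w\in P}T_w+\sum_{w\notin P}b_w(S_w).$$
Serving the $\omega$ users with the largest $T_w$ is feasible, so
$$\sum_wT_w\le (W/\omega)\,OPT.\tag{4}$$

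Take an optimal allocation. We may assume that it has a set $P^*$ of exactly $\omega$ premium users, who receive all their bids. Some member of $P^*$ has $T_w\le OPT/\omega$. If a fragile user lies outside $P^*$, exchange it with that member. Call the resulting set $P$.

Every user outside $P$ is sturdy. Lemma 3 and (4) give
$$F(P)\ge OPT-\frac{OPT}{\omega}-\frac6W\sum_wT_w\ge\Big(1-\frac7\omega\Big)OPT.\qquad\blacksquare$$

The algorithm does not need to know which user is fragile.

### C. The Prior

Each user independently tosses a fair coin and takes one of two kinds of valuation.

- A *planned* user draws a uniform key $K$. It has value $1$ on each bid of $C_w(1,K)$ and $0$ elsewhere.
- A *noisy* user draws a word $U_w$ with independent uniform labels. It has value $R$ on each bid of $U_w$ and $0$ elsewhere.

All planned users can be served together, so $E[OPT]\ge DW/2$.

Fix a rule and an instance, and let $x_w$ be the vector allocated to user $w$. Define
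$$s_w=E\Big[\frac{x_w(C_w(1,K))}{D}\ \Big|\ w\text{ planned}\Big],\qquad t_w=E\Big[\frac{x_w(U_w)}{D}\ \Big|\ w\text{ noisy}\Big].$$
The expected welfare of the rule is
$$\frac D2\sum_w(s_w+Rt_w).\tag{5}$$

Feasibility alone limits the service that noisy users can get.

**Lemma 4.** *For every rule and every instance, $\sum_wt_w\le8\omega$.*

The proof is in Appendix D.

## V. Performance of Truthful Mechanisms

Define the *score* of user $w$ as $\Delta_w=s_w-Rt_w$. We show that high welfare forces some score to be large, while truthfulness forces the score of a fragile user to be small.

### A. Scores

**Lemma 5.** *Let $W^{\eta/2}\ge128$. If a rule has expected welfare at least $\rho\,E[OPT]$ on an instance, then $\max_w\Delta_w\ge\rho/2$.*

*Proof.* By (5) and $E[OPT]\ge DW/2$, we have $\sum_w(s_w+Rt_w)\ge\rho W$. Lemma 4 then gives
$$\sum_w\Delta_w\ge\rho W-16R\omega\ge W^{\theta+\eta}-64W^{\theta+\eta/2}\ge\rho W/2.\qquad\blacksquare$$

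For an efficient rule, let $p_0(W)$ be a polynomial bound on its expected running time on every profile in the support of the prior. Its *truncation* stops after $W^3p_0(W)$ steps and outputs zero if unfinished. By Markov's inequality, this changes the output with probability at most $W^{-3}$ on each such profile.

**Lemma 6.** *Fix an efficient rule that is monotone for the prior of every instance. For all sufficiently large $\lambda$, a fragile user $w$ in any instance with parameter $\lambda$ has $\Delta_w\le\rho/16$.*

*Proof.* By Lemma 1, $[V]$ can be partitioned into independent sets $X_1,\dots,X_\kappa$ of $G_w$, some possibly empty. Draw a uniform key $K$ and put $C=C_w(1,K)$. Draw a uniform color $c\in[\kappa]$. Let $U'$ be the word that has the labels of $C$ in all blocks $(i,a)$ with $a\in X_c$, and fresh uniform labels in all other blocks.

The valuations $v=\mathbf 1_C$ and $v'=R\,\mathbf 1_{U'}$ both lie in the support of the prior. Put $x=\bar x_w(v)$ and $x'=\bar x_w(v')$. Inequality (1) gives
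$$x(C)+R\,x'(U')\ \ge\ R\,x(U')+x'(C)\ \ge\ R\,x(U').\tag{6}$$

Fix $K$. This fixes $x$, and each bid of $C$ lies in $U'$ with probability at least $1/\kappa$. The right side of (6) therefore has expectation at least $(R/\kappa)\,x(C)=2x(C)$. Averaging over $K$ yields
$$s_w\le R\,t'_w,\qquad\text{where } t'_w=E[x'(U')]/D.\tag{7}$$

It remains to compare $t'_w$ with $t_w$. Fix $c$, and consider the following test, which has the instance, $w$ and $X_c$ built in. Its input is a label for each block $(i,a)$ with $a\in X_c$.

1. Fill the other blocks with uniform labels, obtaining a word $U$.
2. Give user $w$ the valuation $R\,\mathbf 1_U$, and draw the other users from the prior.
3. Run the truncated rule and accept with probability $x_w(U)/D$, rounded down to a multiple of $2^{-W}$.

The test is a randomized circuit whose size is bounded by a fixed polynomial in $W$. On uniform labels, $U$ is distributed as $U_w$. On the labels of a random plan, $U$ is distributed as $U'$ given $c$. By Lemma 2, the two acceptance probabilities differ by at most $W^{-3}$.

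Truncation and rounding change each of them by at most $W^{-3}+2^{-W}$. Averaging over $c$ gives $t'_w\le t_w+4W^{-3}$ for large $W$. Since $R\le2\sqrt W$ and $\rho\ge1/W$, inequality (7) gives, for large $W$,
$$\Delta_w\le4RW^{-3}\le8W^{-5/2}\le\rho/16.\qquad\blacksquare$$

### B. Approximation Ratio

The scores can be estimated by sampling from the prior, without knowing any coloring. Truncation changes each score by at most $(1+R)W^{-3}$, which is $o(\rho)$. By Hoeffding's inequality, for large $W$, polynomially many runs of the truncated rule estimate all $W$ scores within $\rho/8$, except with probability $2^{-W}$.

**Algorithm 3: Inverting $f$ on input $(1^\lambda,y)$**

1. Let $Z$ contain only the empty string.
2. Repeat $\lambda$ times:
   - Replace $Z$ by $\{z0,z1:z\in Z\}$.
   - While $|Z|\ge W$, choose distinct $z_1,\dots,z_W\in Z$ and estimate the scores in the instance $(1^\lambda,y,z_1,\dots,z_W)$. Delete from $Z$ the string of a user with the largest estimate.
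3. Output a string $u\in Z$ with $f(u)=y$, if there is one.

**Theorem 3.** *Suppose Assumption 1 holds, and fix an efficient rule that is monotone for the prior of every instance. For every sufficiently large $\lambda$, there is an instance with parameter $\lambda$ on which the rule has expected welfare below $\rho\,E[OPT]$.*

*Proof.* Suppose instead that, for infinitely many $\lambda$, the rule attains $\rho\,E[OPT]$ on all instances with parameter $\lambda$. Take such a $\lambda$ that is sufficiently large, and any $u\in\{0,1\}^\lambda$. Run Algorithm 3 on $y=f(u)$.

Each repetition begins with $|Z|<W$ and makes at most $W$ deletions. The algorithm therefore runs in polynomial time. All its estimates are accurate within $\rho/8$ with probability at least $1-\lambda W2^{-W}\ge1/2$. Assume that they are.

By Lemma 5, each instance formed has a user with score at least $\rho/2$. The user with the largest estimate thus has score at least $\rho/4$. By Lemma 6, that user is sturdy, so the deleted string is not a prefix of $u$.

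Hence $Z$ always contains a prefix of $u$, and at the end it contains $u$. We have inverted $f$ with probability at least $1/2$ for infinitely many $\lambda$, contradicting Assumption 1. $\blacksquare$

*Proof of Theorem 1.* Sec. IV-A gives the number of bids and the feasibility certificate. Instances are recognized by checking the number and lengths of the strings and their distinctness.

For part 1, Theorem 2 gives the ratio $1-7/\omega\ge1-7W^{-\theta}$. If $7W^{-\theta}>\epsilon$, then $W<(7/\epsilon)^{1/\theta}$. In that case, use all of the at most $(L+1)2^W$ plans as candidates in Algorithm 1. Each $S_w$ is then an optimal regular set, and Algorithm 2 is exact.

Part 2 follows from Theorem 3, because the rules of the mechanisms in question satisfy (1).

For part 3, accept all bids of the $\omega$ users with the largest reported $T_w$, and no other bids. Charge each winner the $(\omega+1)$-st largest reported total, or zero if there is none. This is the Vickrey auction for $\omega$ identical items, so it is truthful. By (4), its welfare is at least $(\omega/W)\,OPT\ge W^{\theta-1}OPT$. $\blacksquare$

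### C. Consequences

**Corollary 1.** *Suppose Assumption 1 holds. For each instance of $\Pi$, let $Q$ be a compact set of nonnegative vectors that contains all feasible allocations and does not depend on the values. Suppose an exact maximizer of $b\cdot x$ over $Q$ can be computed in polynomial time for all $b\ge0$. Then, for infinitely many instances, some $b\ge0$ has $\max_{x\in Q}b\cdot x>W^{1-\theta-\eta}\,OPT(b)$.*

*Proof.* Otherwise, on all large instances, $\rho\max_{x\in Q}b\cdot x\le OPT(b)$ for all $b\ge0$.

We claim that $\rho Q$ lies in the convex hull of $\mathcal F$. If not, some vector $c$ has a larger inner product with a point of $\rho Q$ than with every feasible allocation. Replace the negative entries of $c$ by zero. The first inner product does not decrease, and the maximum over $\mathcal F$ is unchanged because $\mathcal F$ is closed under removing bids. This contradicts the assumed bound.

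So $\rho$ times a maximizer over $Q$ is an efficient rule with welfare at least $\rho\,OPT$. On the finitely many small instances, let it output zero. If $x,x'$ are maximizers for $b,b'$, then $(b-b')\cdot(x-x')\ge0$. Applying this to profiles that differ in one user, and averaging over the others, gives (1). This contradicts Theorem 3. $\blacksquare$

**Remark (approximate incentive compatibility).** Part 2 of Theorem 1 remains true if a user can gain up to $\rho D/32$ in expected utility by misreporting. The right side of (1) becomes $-\rho D/16$, and Lemma 6 then gives $\Delta_w\le\rho/8$. This is still below the threshold $\rho/4$ used in the proof of Theorem 3.

## VI. Concluding Remarks

If injective one-way functions exist, the FPTAS hypothesis in the theorem of Dughmi and Roughgarden cannot be weakened to a PTAS, or even to an efficient PTAS. In our auction an algorithm attains almost all of the optimal welfare, while efficient truthful mechanisms can guarantee little more than the share of a single user. The reason is that an algorithm may fail on one unidentified user, whereas a mechanism must respect that user's incentives.

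Two questions remain beyond this construction. One is whether a PTAS can be separated from a truthful-in-expectation PTAS, without oracles, when each user wins at most one bid. The other is whether such a separation holds when feasibility is given by explicit capacity constraints.

## Appendix A. Proof of Lemma 1

The triples $(1^\lambda,y,z)$ with $z$ correct for $y$ form a language in NP. Apply Proposition 3 with $\gamma=\eta/10$. Let $W(\lambda)$ be the least power of two that is at least $4$, at least $\lambda$, and at least a fixed polynomial bound on the number of vertices produced. The resulting graph $H$ has between $2$ and $W$ vertices.

Let $H'$ be the first lexicographic power of $H$ with $n\ge W^4$ vertices. Then $n<W^5=V$. Under lexicographic products, independence numbers multiply and chromatic numbers are submultiplicative. So $H'$ has chromatic number at most $n^\gamma$ if $z$ is correct, and independence number at most $n^\gamma$ otherwise.

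Replace each vertex of $H'$ by $\lfloor V/n\rfloor$ or $\lceil V/n\rceil$ copies, making $V$ vertices in total. Join two copies exactly when their originals are adjacent. This graph is $G(y,z)$.

If $z$ is correct, its chromatic number is an integer at most $W^{5\gamma}=W^{\eta/2}$, and hence at most $\kappa$. Otherwise, since $\gamma\le1/10$ and $W\ge4$, every independent set has size at most
$$n^\gamma\cdot\frac{2V}{n}\le2VW^{-3.6}\le V/W^3.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Consider one layer. For $a\in X$ and $a'\in[V]$, formula (2) uses either the pad $\pi_{a,a'}$ or the pad $\pi_{a',a}$. In the second case $a'$ is adjacent to $a$, so $a'\notin X$. Pads used in the first case thus have their first index in $X$, and pads used in the second case do not. Within each case, the pad determines the pair $(a,a')$.

So all the pads used on $X$ are distinct. If the pads and the next key are independent and uniform, the labels on $X$ are therefore uniform and independent of the next key.

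For $j=0,\dots,L$, define a distribution $\mathcal H_j$ of labels on $X$ as follows. Layers $1,\dots,j$ have uniform labels, and the later layers are generated from an independent uniform key $K_{j+1}$. Then $\mathcal H_0$ is the distribution in the lemma, and $\mathcal H_L$ is uniform. A circuit that distinguishes them with advantage greater than $W^{-3}$ distinguishes some $\mathcal H_{j-1}$ from $\mathcal H_j$ with advantage greater than $W^{-3}/L=W^{-6}$.

Given a string $(K',\pi)$ of $W+V^2W$ bits, produce labels on $X$ as follows:

- use uniform labels in the layers before $j$;
- form layer $j$ by (2), with pads $\pi$ and next key $K'$;
- generate the later layers from $K_{j+1}=K'$.

If $(K',\pi)$ is the output of $\mathrm{Gen}$ on a uniform seed, the result is distributed as $\mathcal H_{j-1}$. If $(K',\pi)$ is uniform, the result is distributed as $\mathcal H_j$, because the pads are distinct.

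With the graph, $X$ and $j$ built in, we obtain a polynomial-size circuit that distinguishes $\mathrm{Gen}$ from uniform with advantage greater than $W^{-6}$. By Proposition 1, this can happen for only finitely many $W$. $\blacksquare$

## Appendix C. Proof of Lemma 3

Every candidate is a plan, so $S_w$ is regular. Now let $w$ be sturdy, and drop the subscript from $b_w$ and $T_w$. It suffices to consider $S=C\cup E$ with $C=C_w(\ell,K_\ell)$ and $|E|=D/W$.

Call a block in a layer $i\ge\ell$ *recovered* if its label in $C$ appears in its list. Let $i^*$ be the first layer with two recovered blocks at adjacent vertices, and let $C'$ be the part of $C$ in the layers after $i^*$. By (3), $C'$ is a candidate. If no such layer exists, let $C'$ be the empty plan.

Each significant bid of $C\setminus C'$ belongs to one of four groups.

1. *Bids in crowded blocks.* There are at most $WD$ significant bids, so at most $D/(qW^3)$ blocks are crowded. They contain at most $D/W^3$ bids of $C$.
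2. *Bids in blocks that are neither crowded nor recovered.* Each such block has fewer than $q/W^3$ significant bids of $C$, which gives at most $D/W^3$ in total.
3. *Bids in recovered blocks of layers with no adjacent recovered pair.* In each such layer the recovered blocks form an independent set. As $w$ is sturdy, this group has at most $L(V/W^3)q=D/W^3$ bids.
4. *Bids in layer $i^*$.* There are at most $Vq=D/W^3$ of them.

Let $H$ be the set of the $D/W^2$ most valuable bids. Every bid outside $H$ has value at most $TW^2/D$. The significant bids of $C\setminus(C'\cup H)$ therefore have total value at most $4T/W$. The bids of $C$ that are not significant have total value at most $D\cdot T/(WD)=T/W$. Hence
$$b\big(C\setminus(C'\cup H)\big)\le5T/W.$$

Obtain $E'$ from $E$ by removing its $D/W^2$ least valuable bids and then adding $H$. We have $|E'|\le D/W$, and the removed bids have value at most $b(E)/W\le T/W$. Therefore
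$$b(C'\cup E')\ge b(C\cup E)-6T/W.$$
Step 4 of Algorithm 1 extends $C'$ optimally, so $b(S_w)\ge b(C'\cup E')$. $\blacksquare$

## Appendix D. Proof of Lemma 4

Call a word *exceptional* for user $w$ if, in some block, its label equals the label of some plan of $w$ in that block. There are at most $L2^W$ nonempty plans and $LV$ blocks. A uniform word is thus exceptional with probability at most
$$L2^W\cdot LV\cdot2^{-d}=W^{11}2^{W-W^6}\le1/W.$$

A word that is not exceptional shares fewer than $d$ bids per block with each plan, and so at most $LVd\le D/W$ bids in total. It therefore shares at most $2D/W$ bids with each regular set.

Fix a profile, and let $e$ be the number of noisy users whose words are exceptional. Each premium or exceptional user receives at most the $D$ bids of its word, so every feasible allocation satisfies
$$\sum_{w\text{ noisy}}\frac{x_w(U_w)}{D}\le\omega+e+2.$$
This inequality is linear in the allocation, so it holds throughout the convex hull of $\mathcal F$. The expectation of the left side is $\frac12\sum_wt_w$, and $E[e]\le1$. Hence $\sum_wt_w\le2(\omega+3)\le8\omega$. $\blacksquare$
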